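\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bempty}{\boldsymbol{\emptyset}}

\title{\large A Short Proof of the Exact Formulation for
$k$-submodular Function Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Functions that are $k$-submodular model diminishing returns when each
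selected item receives one of $k$ types. Yu and K\"u\c{c}\"ukyavuz proved that
their $k$-submodular inequalities describe the hypograph of any such function at
binary points, so that it can be maximized by mixed-integer linear programming.
We give a short proof of this theorem, in full generality, directly from the
definition of $k$-submodularity. The proof compares the inequality term by term
with one telescoping sum, and it needs no reduction to monotone functions. The
same sum yields stronger inequalities and identifies the functions for which the
formulation is exact.
\end{abstract}

\section{Introduction}
\label{sect:intro}
Submodularity expresses diminishing returns in the selection of items from a
ground set. In applications such as sensor placement, each selected item must
also be assigned one of $k$ types. The corresponding notion,
\emph{$k$-submodularity}, was named by Huber and Kolmogorov \cite{HK}. Ward and
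\v{Z}ivn\'y \cite{WZ} characterize it through marginal returns. They and Iwata
et al.\ \cite{ITY} give approximation algorithms for $k$-submodular
maximization, building on the double greedy algorithm of Buchbinder et al.\
\cite{BFNS}.

Exact methods rely on linear descriptions of the hypograph. Nemhauser and Wolsey
\cite{NW} give such a description for submodular functions. Yu and
K\"u\c{c}\"ukyavuz \cite[Theorem~4.4]{YK} extend it to all $k$ by introducing
the \emph{$k$-submodular inequalities}, on which they base a cutting plane
algorithm. Their proof starts from diminishing returns and proceeds through three
lemmas \cite[Lemmas~3.1--3.3]{YK}. The first characterizes monotone
$k$-submodular functions. The second shows that subtracting a suitable linear
function makes any $k$-submodular function monotone. The third proves the
inequality for monotone functions by splitting two solutions into $k^2+2k$ sets
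and recombining them. The general inequality is then recovered by undoing the
subtraction. The tutorial \cite{KY} presents the result through the same
reduction, and we know of no other proof in the literature.

\subsection{Our contributions}
We prove the theorem of Yu and K\"u\c{c}\"ukyavuz without these three lemmas. To
check the inequality associated with a solution $\bS$ at another solution $\bX$,
we turn $\bX$ into $\bS$ one item at a time, \emph{starting with the items that
$\bS$ selects}. By diminishing returns, the loss at each step is at most that
item's term in the inequality. No auxiliary function is constructed, and
monotonicity plays no role.

Overwriting one solution by another, item by item, is a known device from the
analysis of greedy algorithms \cite{BFNS,WZ,ITY}. In particular, our identity
\eqref{eq:telescope} is the one that \cite[Section~2.1]{ITY} uses to compare an
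optimal solution with a greedy one. Our contribution is to observe that, for two
arbitrary solutions and the order above, it matches the $k$-submodular inequality
term by term. As by-products, we strengthen the inequalities and prove a converse
of the theorem.

\subsection{Outline}
Section~\ref{sect:prelim} sets up notation and derives diminishing returns from
the definition. Section~\ref{sect:ineq} proves the theorem.
Section~\ref{sect:further} contains the two by-products, which the proof does not
use. Section~\ref{sect:conclusion} concludes.

\section{Preliminaries}
\label{sect:prelim}
Let $N=\{1,\dots,n\}$ and $k\ge 1$. A \emph{$k$-set} is a tuple
$\bX=(X_1,\dots,X_k)$ of pairwise disjoint subsets of $N$. We write $(k+1)^N$ for
the family of $k$-sets, $\bempty$ for $(\emptyset,\dots,\emptyset)$, and
$\bX\preceq\bY$ if $X_q\subseteq Y_q$ for all $q$.

\begin{definition}
\label{def:ksub}
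A function $f:(k+1)^N\to\mathbb{R}$ is \emph{$k$-submodular} if
\[
f(\bX)+f(\bY)\ge f(\bX\sqcap\bY)+f(\bX\sqcup\bY)
\quad\text{for all }\bX,\bY\in(k+1)^N,
\]
where the $q$-th components of $\bX\sqcap\bY$ and $\bX\sqcup\bY$ are
$X_q\cap Y_q$ and $(X_q\cup Y_q)\setminus\bigcup_{p\ne q}(X_p\cup Y_p)$,
respectively.
\end{definition}

As in \cite{WZ,ITY}, we identify $\bX$ with its list of \emph{labels}
$(X(1),\dots,X(n))$. Here $X(i)=q$ if $i\in X_q$, and $X(i)=0$ if $\bX$ does not
select $i$. For $X(i)=0$ and $q\in\{0,1,\dots,k\}$, let $\rho_{q,i}(\bX)$ be the
change in $f$ when item $i$ of $\bX$ is given label $q$. Following \cite{YK}, let
\[
\xi_i^q=\min\{\rho_{q,i}(\bT): T(i)=0,\ T(j)\neq 0\text{ for all }j\ne i\}.
\]
We allow $q=0$ in both definitions, so $\rho_{0,i}(\bX)=\xi_i^0=0$. The only
property of $f$ that we need is the standard one of diminishing returns, which we
prove for completeness.

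\begin{lemma}
\label{lemma:dr}
Let $f$ be $k$-submodular. If $\bY\preceq\bZ$, $Z(i)=0$ and
$q\in\{0,\dots,k\}$, then
\[
\xi_i^q\le\rho_{q,i}(\bZ)\le\rho_{q,i}(\bY).
\]
\end{lemma}
\begin{proof}
Obtain $\bY'$ and $\bZ'$ from $\bY$ and $\bZ$ by giving $i$ label $q$. Then
$\bY'\sqcap\bZ=\bY$ and $\bY'\sqcup\bZ=\bZ'$, so Definition~\ref{def:ksub} applied
to $\bY'$ and $\bZ$ is the right inequality. Obtain $\bT\succeq\bZ$ by giving
label $1$ to every unselected item of $\bZ$ other than $i$. Then
$\xi_i^q\le\rho_{q,i}(\bT)\le\rho_{q,i}(\bZ)$.
\end{proof}

The \emph{incidence vector} $\bx\in\{0,1\}^{kn}$ of $\bX$ has $x_i^q=1$ exactly
when $i\in X_q$. The incidence vectors of $k$-sets are precisely the binary
solutions of
\begin{equation}
\label{eq:disjoint}
\sum_{q=1}^k x_i^q\le 1\quad\text{for all } i\in N.
\end{equation}
The \emph{hypograph} $\mathcal{T}_f$ is the set of pairs $(\bx,\eta)$ such that
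$\bx$ is the incidence vector of a $k$-set $\bX$ and $\eta\le f(\bX)$.

\section{Exactness of the $k$-submodular Inequalities}
\label{sect:ineq}
The $k$-submodular inequality of \cite{YK} associated with $\bS\in(k+1)^N$ is
$\eta\le h_{\bS}(\bx)$, where
\begin{equation}
\label{eq:cut}
\begin{aligned}
h_{\bS}(\bx)=f(\bS)
&+\sum_{q=1}^k\ \sum_{i\notin\bigcup_{r=1}^k S_r}\rho_{q,i}(\bS)\,x_i^q
+\sum_{q=1}^k\ \sum_{p\in\{1,\dots,k\}\setminus\{q\}}\ \sum_{i\in S_p}
\rho_{q,i}(\bempty)\,x_i^q\\
&-\sum_{q=1}^k\sum_{i\in S_q}\xi_i^q\,(1-x_i^q).
\end{aligned}
\end{equation}
Let $\mathcal{P}_f\subseteq\mathbb{R}^{kn+1}$ be the polyhedron defined by
\eqref{eq:disjoint} and by these inequalities for all $\bS\in(k+1)^N$.

\begin{theorem}[Yu and K\"u\c{c}\"ukyavuz]
\label{thm:main}
For every $k$-submodular function $f$, monotone or not,
\[
\mathcal{P}_f\cap\big(\{0,1\}^{kn}\times\mathbb{R}\big)=\mathcal{T}_f .
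\]
\end{theorem}
\begin{proof}
Let $\bx$ be the incidence vector of a $k$-set $\bX$. It suffices to show that
$f(\bX)\le h_{\bS}(\bx)$ for every $\bS$, with equality for $\bS=\bX$. Fix $\bS$,
renumber the items so that those selected by $\bS$ come first, and let
$D=\{i: X(i)\ne S(i)\}$.

Put $\bB^i=\bempty$ if $S(i)\ne0$, and $\bB^i=\bS$ if $S(i)=0$. Collecting the
terms of \eqref{eq:cut} by item gives
\begin{equation}
\label{eq:byitem}
h_{\bS}(\bx)-f(\bS)=\sum_{i\in D}\Big[\rho_{X(i),i}(\bB^i)-\xi_i^{S(i)}\Big].
\end{equation}
Now turn $\bX$ into $\bS$ by replacing $X(i)$ with $S(i)$ for $i=1,\dots,n$ in
turn. The $k$-sets just before and just after step $i$ arise from
\[
\bZ^i=\big(S(1),\dots,S(i-1),\,0,\,X(i+1),\dots,X(n)\big)
\]
by giving item $i$ the labels $X(i)$ and $S(i)$, respectively. Summing the
decreases in $f$ gives
\begin{equation}
\label{eq:telescope}
f(\bX)-f(\bS)=\sum_{i\in D}\Big[\rho_{X(i),i}(\bZ^i)-\rho_{S(i),i}(\bZ^i)\Big].
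\end{equation}
We have $\bB^i\preceq\bZ^i$, because $\bB^i=\bS$ is used only when all items
selected by $\bS$ precede $i$. By Lemma~\ref{lemma:dr}, each bracket in
\eqref{eq:telescope} is therefore at most the corresponding bracket in
\eqref{eq:byitem}. If $\bS=\bX$, both sums are empty.
\end{proof}

The mixed-integer linear formulation follows at once.

\begin{corollary}
Let $f$ be $k$-submodular, let $\mathcal{X}$ be a non-empty family of $k$-sets,
and let $\mathcal{K}$ be the set of their incidence vectors. Then
$\max_{\bX\in\mathcal{X}}f(\bX)
=\max\{\eta:(\bx,\eta)\in\mathcal{P}_f,\ \bx\in\mathcal{K}\}$.
\end{corollary}

\begin{remark}
The variants in \cite{YK} are covered as well. Replacing the numbers $\xi_i^q$,
$q\ge1$, by lower bounds can only increase the brackets in \eqref{eq:byitem}, and
the sum is still empty for $\bS=\bX$. Hence the theorem remains true after this
replacement. If $f$ is monotone, then $0$ is such a lower bound, and the last sum
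in \eqref{eq:cut} may be dropped.
\end{remark}

\section{Further Consequences of the Proof}
\label{sect:further}
The comparison of \eqref{eq:byitem} with \eqref{eq:telescope} requires only that
$\bB^i\preceq\bZ^i$. The first $i-1$ labels of $\bZ^i$ do not depend on $\bX$, so
we may keep all of them in $\bB^i$.

\begin{proposition}
\label{prop:strong}
Let $f$ be $k$-submodular. For each $\bS$, fix any order of the items that it
selects. For such an item $i$, let $\bS^{<i}$ be the restriction of $\bS$ to the
items that precede $i$. Then Theorem~\ref{thm:main} remains true when each
$\rho_{q,i}(\bempty)$ in \eqref{eq:cut} is replaced by $\rho_{q,i}(\bS^{<i})$.
For $\bx\ge\mathbf{0}$, each new inequality implies the one that it replaces.
\end{proposition}
\begin{proof}
In the proof of Theorem~\ref{thm:main}, number the selected items in the given
order and take $\bB^i=\bS^{<i}$ when $S(i)\neq0$. Then \eqref{eq:byitem} holds for
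the new right-hand side, and still $\bB^i\preceq\bZ^i$. The last claim holds
because $\rho_{q,i}(\bS^{<i})\le\rho_{q,i}(\bempty)$ by Lemma~\ref{lemma:dr}.
\end{proof}

For example, let $k=2$ and $n\ge2$, and consider the $k$-submodular function with
$f(\bempty)=0$ and $f(\bX)=1$ otherwise. For $\bS=(N,\emptyset)$, the original
inequality is $\eta\le1+\sum_{i\in N}x_i^2$, whereas the new one, in the natural
order, is $\eta\le 1+x_1^2$. Order-dependent coefficients have been used in a
similar way to strengthen a different family of cuts, those for submodular and
$k$-submodular interdiction \cite{TS,PB}.

We next show that the one property used in the proof is also necessary.

\begin{proposition}
An arbitrary function $f:(k+1)^N\to\mathbb{R}$ satisfies the conclusion of
Theorem~\ref{thm:main} if and only if $\rho_{q,i}(\bZ)\le\rho_{q,i}(\bY)$
whenever $\bY\preceq\bZ$, $Z(i)=0$ and $q\in\{1,\dots,k\}$.
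\end{proposition}
\begin{proof}
The condition is sufficient because we used $k$-submodularity only to derive it.
Conversely, suppose that the conclusion holds. Let $i\ne j$ be items not selected
by a $k$-set $\bS$, and let $p,q\in\{1,\dots,k\}$. Obtain $\bS'$ from $\bS$ by
giving $j$ label $p$, and obtain $\bX$ from $\bS'$ by giving $i$ label $q$. Then
\[
f(\bX)\le h_{\bS}(\bx)=f(\bS)+\rho_{p,j}(\bS)+\rho_{q,i}(\bS)
=f(\bS')+\rho_{q,i}(\bS),
\]
that is, $\rho_{q,i}(\bS')\le\rho_{q,i}(\bS)$. The condition follows by passing
from $\bY$ to $\bZ$ one item at a time.
\end{proof}

This condition is known as \emph{orthant submodularity}. For $k\ge2$ it is
strictly weaker than $k$-submodularity \cite{WZ,ITY}.

\section{Concluding Remarks}
\label{sect:conclusion}
The exact formulation of $k$-submodular maximization follows from diminishing
returns and one telescoping sum. The sum also explains the coefficients in
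\eqref{eq:cut}. An item outside $\bS$ is treated once all of $\bS$ is in place,
which gives $\rho_{q,i}(\bS)$. An item of $\bS$ is treated earlier, and
$\rho_{q,i}(\bempty)$ and $\xi_i^q$ are the extreme values of its marginal
returns. We have not tested whether the stronger inequalities of
Proposition~\ref{prop:strong} speed up the cutting plane algorithm of \cite{YK}.

\end{document}
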